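\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dom}{\mathbb{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hL}{\widehat{L}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\osc}{osc}

\title{A short proof of the risk bound for semiparametric regression\\
with stagewise empirical risk minimization}
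\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric regression fit can be corrected by a convex combination of
functions chosen one at a time from a dictionary. For dictionaries that depend
on the data, Matsuno and Naito (2026) bounded the Bregman risk of this
estimator by an approximation error, an optimization error and an empirical
process term of order $n^{-1/2}$. We give a short, self-contained proof of
their theorem. Symmetrization, the contraction inequality and the calculus of
Rademacher complexities are replaced by a Poisson sample size and one
elementary fact: when an increasing term is added to an objective function, the
maximizer cannot move down in the coordinate concerned. The proof assumes no
more than the original proof uses, and it halves one constant. Three conditions
used in the original proof are absent from the printed statement, and we show
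by examples that none of them can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

Parametric regression models are easy to interpret, but they are often
misspecified. One remedy is to keep the parametric fit as a first guess and to
correct it nonparametrically, as in \citet{FWF}. \citet{MN}, referred to as MN
below, build the correction by stagewise minimization of an empirical Bregman
risk over a dictionary. This algorithm had been studied by \citet{K} and
\citet{NE} for density estimation and by \citet{YN} for regression.

The main result of MN, their Theorem 4.1, makes two assertions. The first is an
oracle inequality for the estimator after $I$ iterations. The second is that
the empirical process term in this inequality is $O(n^{-1/2})$, even when the
dictionary depends on the data. The second is the harder one. The entropy
condition is imposed only on the dictionary, whereas the process is indexed by
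its convex hull, and the loss is not linear.

The established way past this difficulty is to symmetrize with an independent
copy of the sample, and then to remove the loss by the contraction inequality
of \citet[Theorem 4.12]{LT}. That inequality is proved by an induction over the
observations; see \citet{MZ} for a short version. This route is taken by
\citet{KP} and \citet{BM}, and by \citet{WWES} for an algorithm close to the
present one. MN take it as well. They then separate the parametric model from
the dictionary by sum and product rules for Rademacher complexities, and quote
Dudley's entropy bound for each part.

Our route is more direct. Suppose that a function $h$ is chosen to maximize a
sum in which the term of the observation $(Y_i,X_i)$ is strictly increasing in
$h(X_i)$. If one more observation is added, the value of the maximizer at the
new point cannot decrease. Averaged over a Poisson sample size, this fact
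bounds the nonlinear process by a linear one (Lemma \ref{lem:comp}), and for a
linear process the convex hull costs nothing. There is no second sample, no
random sign, no induction over the observations and no product rule. No result
of MN or of empirical process theory is quoted.

We are not aware of an earlier proof of a contraction-type inequality along
these lines, but the ingredients are known. The Poisson sample size is due to
\citet{Kac}, and our averaging identity is a special case of the formula of
\citet{Mecke}. Comparing empirical optimizers with and without one observation
is a standard device in the study of stability; see \citet{MNPR}. The other two
lemmas are classical in substance. Lemma \ref{lem:opt} is the usual analysis of
greedy convex minimization \citep{FW,Jones,Zhang,Jaggi}. Lemma \ref{lem:lin} is
the chaining argument of \citet{Dudley}, run with an exponential inequality of
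the kind used by \citet{BT} and \citet{Catoni}.

A word is needed about the statement. The proof in MN uses three conditions
that their printed hypotheses do not give: a selection tolerance proportional
to the step size, a rate for the parametric estimator, and a uniform Lipschitz
bound on the model. The theorem is false if any one of them is omitted. We
therefore state them, the second in a weaker form than MN use, and prove both
assertions in full.

Sections \ref{sec:risk} and \ref{sec:est} recall the risk and the estimator.
Section \ref{sec:theo} states the lemmas and the theorem, and Section
\ref{sec:cond} treats the three conditions. Some comments follow in Section
\ref{sec:concl}, and the proofs are collected in the Appendix.

\section{Risk functions}\label{sec:risk}

Let $Z_i=(Y_i,X_i)$, $i\ge1$, be independent copies of
$Z=(Y,X)\in\R\times\Dom$, where $\Dom\subset\R^d$. The first $n$ are observed,
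and the target is $\mu(x)=\E[Y\mid X=x]$. For a function $\varphi$ of
$z=(y,x)$, we write $P\varphi$ for its integral under the law of $Z$, with the
data held fixed, and $P_n\varphi=n^{-1}\sum_{i\le n}\varphi(Z_i)$. The supremum
norm on $\Dom$ is $\|\cdot\|_\infty$. All functions and data-dependent choices
are taken to be measurable.

Let $U$ be strictly convex, with derivative $u$ and convex conjugate $U^*$. As
in MN, the inverse link $u^{-1}=(U^*)'$ is a function on $\R$. The Bregman
divergence and the associated loss are
\[
D_U(\mu,g)=P\bigl[U(\mu)-U(g)-u(g)(\mu-g)\bigr],\qquad
\ell_g(z)=U^*\bigl(u(g(x))\bigr)-y\,u(g(x)).
\]
The empirical risk is $\hL(g)=P_n\ell_g$, and its centered version is
$\cE_n(g)=(P_n-P)\ell_g$. Since $U^*(u(g))=g\,u(g)-U(g)$, we have
\begin{equation}\label{eq:id}
D_U(\mu,g)=P\,U(\mu)+\hL(g)-\cE_n(g)
\end{equation}
whenever $u(g)$ is bounded. The term $P\,U(\mu)\in(-\infty,\infty]$ does not
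depend on $g$.

\section{Semiparametric estimators}\label{sec:est}

Fix a model $m(\cdot,\theta)$, $\theta\in\Theta\subset\R^p$, and
$\gamma\in\{0,1\}$, and put
\[
T(\theta,B)=m(\cdot,\theta)+m(\cdot,\theta)^\gamma B .
\]
Fix also $\theta^*\in\R^p$, positive constants
$\Delta_1,\Delta_2,c,\varepsilon$, and $\tau\ge2$. Let
\[
\Theta_c=\{\theta\in\Theta:\|\theta-\theta^*\|_2\le c\},\qquad
\pi_k=\frac{\tau}{k-1+\tau}.
\]
The estimator is obtained in three steps.

\begin{enumerate}[label=$\langle$\textit{Step \arabic*}$\rangle$,leftmargin=*]
\item Compute an estimator $\hth\in\Theta$ and a finite nonempty dictionary
$\cD$ of functions on $\Dom$, called words. They may depend on the data in any
way, provided that every $B\in\cD$ satisfies
\begin{equation}\label{eq:dict}
\|T(\hth,B)\|_\infty\le\Delta_1,\qquad\text{and}\qquad
\|B\|_\infty\le\Delta_2\ \text{ if }\hth\in\Theta_c .
\end{equation}
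\item Start from $\xi_0=0$. For $k=1,\dots,I$, choose $B_k\in\cD$ that
minimizes
\[
B\longmapsto
\hL\Bigl(u^{-1}\bigl(T(\hth,(1-\pi_k)\xi_{k-1}+\pi_kB)\bigr)\Bigr)
\]
to within $\pi_k\varepsilon$, and set $\xi_k=(1-\pi_k)\xi_{k-1}+\pi_kB_k$.
\item Return $\hmu=u^{-1}(T(\hth,\xi_I))$.
\end{enumerate}

The dictionary $\cD(\Delta_1,\Delta_2,c)$ of MN satisfies \eqref{eq:dict} by
its definition. Since $\pi_1=1$ and $T$ is affine in $B$, the estimator belongs
to
\[
\cG=u^{-1}(\co\cH),\qquad \cH=\{T(\hth,B):B\in\cD\},
\]
where $\co$ denotes the convex hull.

\section{Theoretical results}\label{sec:theo}

Write $N(r,\cF)$ for the least size of an $r$-net of a class $\cF$ in
$\|\cdot\|_\infty$, with the net contained in $\cF$. The hypotheses listed in
MN are these.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=0pt]
\item $X$ has a density, and its support $\Dom$ is compact.
\item $\E[Y^2]<\infty$.
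\item $\hth\to\theta^*$ in probability.
\item $m$ is continuous in $x$ for each $\theta$, and of class $C^1$ in
$\theta$ for each $x$.
\item $U$ is of class $C^2$.
\item $\cD\subset\cB$ for a fixed class $\cB$ with
$\int_0^1\sqrt{\ln N(r,\cB)}\,dr<\infty$.
\end{enumerate}
Their proof of the rate also uses the following two conditions; see Section
\ref{sec:cond}.
\begin{enumerate}[leftmargin=3em,itemsep=0pt]
\item[(A3$'$)] $\mathbb{P}(\hth\notin\Theta_c)=O(n^{-1/2})$.
\item[(A4$'$)] The map $\theta\mapsto m(\cdot,\theta)$ is Lipschitz on
$\Theta_c$ with respect to $\|\cdot\|_\infty$.
\end{enumerate}

The first lemma bounds the optimization error. Its constant $A$ is the quantity
$A_1(\hth,\hth)$ of MN.

\begin{Lem}\label{lem:opt}
Let
\[
A=4\max_{B\in\cD}\|B\|_\infty^2\;\|m(\cdot,\hth)\|_\infty^{2\gamma}
\sup_{h\in\co\cH}\|(U^*)''(h)\|_\infty .
\]
Then, for every $g\in\cG$,
\[
\hL(\hmu)\le\hL(g)+\frac{\tau^2A}{2(I+\tau)}+\varepsilon .
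\]
\end{Lem}

For the next two lemmas, let $M$ be a Poisson variable with mean $n$,
independent of $(Z_i)_{i\ge1}$, and put
\[
\nu(\varphi)=\sum_{i=1}^{M}\varphi(Z_i)-nP\varphi .
\]
Let $w$ be a positive function of $z$ with $Pw^2<\infty$, and write $wh$ for
the function $z\mapsto w(z)h(x)$. The classes in both lemmas are nonempty and
nonrandom, and consist of functions $h:\Dom\to[-\Delta_1,\Delta_1]$. Lemma
\ref{lem:comp} is the step that replaces symmetrization and contraction.

\begin{Lem}\label{lem:comp}
Suppose that $\rho(z,0)=0$ and
\begin{equation}\label{eq:lip}
|\rho(z,s)-\rho(z,t)|<w(z)\,|s-t|
\qquad\text{for distinct }s,t\in[-\Delta_1,\Delta_1].
\end{equation}
Put $\rho_h(z)=\rho(z,h(x))$. If $\cK$ is separable in $\|\cdot\|_\infty$, then
\[
n\,\E\sup_{h\in\cK}(P_n-P)\rho_h
\le 3\,\E\sup_{h\in\cK}|\nu(wh)|+\Delta_1\sqrt n\,Pw .
\]
\end{Lem}

\begin{Lem}\label{lem:lin}
If $J(\cF)=\int_0^{\Delta_1}\sqrt{\ln(2N(r,\cF))}\,dr$ is finite, then
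\[
\E\sup_{h\in\co\cF}|\nu(wh)|\le 8\sqrt{nPw^2}\;J(\cF).
\]
\end{Lem}

We can now state the theorem. Put $C_1(n)=\E[A]$ and
\[
R_n=\sum_{\alpha=0}^{1}\E\Bigl[\sup_{g\in\cG}\,(-1)^\alpha\cE_n(g)\Bigr].
\]

\begin{Thm}[cf.\ MN, Theorem 4.1]\label{thm:main}
Assume (A1)--(A6). For all $n$ and $I$,
\begin{equation}\label{eq:oracle}
\E\bigl[D_U(\mu,\hmu)\bigr]\le
\E\Bigl[\inf_{g\in\cG}D_U(\mu,g)\Bigr]+R_n
+\frac{\tau^2}{2(I+\tau)}\,C_1(n)+\varepsilon .
\end{equation}
Under (A4$'$), there is a constant $C$ independent of $n$ such that
\begin{equation}\label{eq:rate}
R_n\le C\bigl\{n^{-1/2}+\mathbb{P}(\hth\notin\Theta_c)\bigr\}.
\end{equation}
If (A3$'$) holds as well, then $R_n=O(n^{-1/2})$.
\end{Thm}

The terms in \eqref{eq:oracle} are those of inequality (4.2) in MN, except that
the third is halved. The bound \eqref{eq:rate} holds for each $n$. It also
shows that $R_n\to0$ without (A3$'$).

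\section{The three implicit conditions}\label{sec:cond}

We first indicate where MN use each condition.
\begin{itemize}
\item Their Section 3 prints the selection tolerance as $\varepsilon$, but the
recursion in their Appendix A.1 is derived with the tolerance
$\pi_k\varepsilon$. Exact minimization, which is possible because $\cD$ is
finite, meets both requirements.
\item Their Appendix A.4 uses $\E\|\hth-\theta^*\|_2^2=O(1/n)$. By Markov's
inequality this gives $\mathbb{P}(\hth\notin\Theta_c)=O(1/n)$, which is
stronger than (A3$'$).
\item The last lemma of their Appendix A.3 covers the parametric class by using
$\sup_x\sup_{\theta\in\Theta_c}\|\partial m/\partial\theta\|_2$ as a finite
Lipschitz constant. This is (A4$'$).
\end{itemize}

\begin{prop}\label{prop:ex}
Each of the following can occur under (A1)--(A6).
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Conditions (A3$'$) and (A4$'$) hold, the tolerance is $\varepsilon$ at
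every step, and \eqref{eq:oracle} fails even with its third term doubled.
\item Condition (A4$'$) holds and $\sqrt n\,R_n\to\infty$.
\item Condition (A3$'$) holds and $\sqrt n\,R_n\to\infty$.
\end{enumerate}
\end{prop}

\begin{Rem}
Theorem \ref{thm:main} still applies to the constant tolerance $\varepsilon$.
Since $\varepsilon\le\pi_k(\varepsilon/\pi_I)$ for $k\le I$, inequality
\eqref{eq:oracle} then holds with $\varepsilon/\pi_I$ as its last term.
\end{Rem}

\section{Concluding remarks}\label{sec:concl}

\begin{itemize}
\item The convex hull is handled by a single deterministic inequality,
\eqref{eq:mono} below. The Poisson sample size that turns it into a bound in
expectation costs only a term of order $n^{-1/2}$.
\item The model and the dictionary need not be separated. They enter through
one class of functions $T(\theta,B)$, so additive and multiplicative
corrections are treated together and chaining is performed once.
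\item As in the theorem of MN, (A6) is a hypothesis here. We have not revisited
its verification for their kernel dictionaries.
\end{itemize}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Lemma \ref{lem:opt}}

There is nothing to prove if $\cH$ has one element or if $A=\infty$, so we may
suppose that all factors of $A$ are finite. Put $h^*=u(g)$, $h_k=T(\hth,\xi_k)$
and $\Phi(h)=\hL(u^{-1}(h))=P_n[U^*(h)-yh]$. Because $\pi_1=1$, the algorithm
does not depend on $h_0$. We reset $h_0=h^*$, so that every $h_k$ lies in
$\co\cH$.

Since $h^*$ is an average of elements of $\cH$ and $\Phi$ is convex, some
$b\in\cH$ satisfies
\[
\Phi'(h_{k-1})(b-h_{k-1})\le\Phi'(h_{k-1})(h^*-h_{k-1})
\le\Phi(h^*)-\Phi(h_{k-1}).
\]
The diameter of $\co\cH$ is at most
$2\max_B\|B\|_\infty\|m(\cdot,\hth)\|_\infty^\gamma$. Hence the second
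derivative of $t\mapsto\Phi(h_{k-1}+t(b-h_{k-1}))$ is at most $A$ on $[0,1]$.
The selection rule and Taylor's formula give
\[
\Phi(h_k)\le\Phi(h_{k-1})+\pi_k\{\Phi(h^*)-\Phi(h_{k-1})\}
+\tfrac12\pi_k^2A+\pi_k\varepsilon .
\]
Thus $e_k=\Phi(h_k)-\Phi(h^*)-\varepsilon$ satisfies
$e_k\le(1-\pi_k)e_{k-1}+\pi_k^2A/2$. Let $a=\tau^2A/2$. Then $e_0\le a/\tau$,
and $e_{k-1}\le a/(k-1+\tau)$ implies
\[
e_k\le\frac{(k-1)a+a}{(k-1+\tau)^2}\le\frac{a}{k+\tau},
\]
because $k(k+\tau)\le(k+\tau-2)(k+\tau)\le(k+\tau-1)^2$. Take $k=I$. \qed

\subsection{Proof of Lemma \ref{lem:comp}}

The map $h\mapsto(P_n-P)\rho_h$ is continuous, so by separability and monotone
convergence we may suppose that $\cK$ is finite. Put $\psi_h^\pm=wh\pm\rho_h$.
By \eqref{eq:lip}, $|\psi_h^\pm|\le2\Delta_1w$, and for fixed $z$ both
$\psi_h^+(z)$ and $\psi_h^-(z)$ are strictly increasing functions of $h(x)$.

For $k\ge0$, let $h_k$ be the first maximizer, in a fixed ordering of $\cK$, of
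\[
S_k(h)=\sum_{i=1}^k\psi_h^+(Z_i)-nP\psi_h^+ .
\]
Subtracting $S_{k-1}(h_k)\le S_{k-1}(h_{k-1})$ from $S_k(h_k)\ge S_k(h_{k-1})$
gives $\psi^+_{h_k}(Z_k)\ge\psi^+_{h_{k-1}}(Z_k)$. Therefore
\begin{equation}\label{eq:mono}
h_k(X_k)\ge h_{k-1}(X_k),
\end{equation}
and so $\psi^-_{h_k}(Z_k)\ge\psi^-_{h_{k-1}}(Z_k)$ as well. Now $h_k$ is a
symmetric function of $Z_1,\dots,Z_k$, and $h_{k-1}$ is independent of $Z_k$.
Hence
\[
\E\sum_{i=1}^k\psi^-_{h_k}(Z_i)=k\,\E\,\psi^-_{h_k}(Z_k)
\ge k\,\E\,P\psi^-_{h_{k-1}} .
\]
Multiply by $\mathbb{P}(M=k)$ and sum over $k\ge1$. As
$k\,\mathbb{P}(M=k)=n\,\mathbb{P}(M=k-1)$, the result is
$\E\,\nu(\psi^-_{h_M})\ge0$. Since $S_M(h)=\nu(\psi_h^+)$, it follows that
\[
\E\max_h\nu(\psi_h^+)=\E\,\nu(\psi^+_{h_M})
\le\E\,\nu(\psi^+_{h_M}+\psi^-_{h_M})=2\,\E\,\nu(wh_M).
\]
Writing $\rho_h=\psi_h^+-wh$, we obtain
$\E\max_h\nu(\rho_h)\le3\,\E\max_h|\nu(wh)|$.

Finally, $n(P_n-P)\rho_h$ and $\nu(\rho_h)$ differ by $|M-n|$ terms
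$\rho_h(Z_i)$, each at most $\Delta_1w(Z_i)$ in absolute value. Their expected
maxima therefore differ by at most
$\Delta_1Pw\cdot\E|M-n|\le\Delta_1\sqrt n\,Pw$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

First let $V$ be a finite set of functions with $\|v\|_\infty\le r$. For real
$s$ we have $e^{-s+s^2/2}\ge1-s+s^2/2>0$ and
$(1-s+s^2/2)(1+s+s^2/2)=1+s^4/4$, so $e^{s-s^2/2}\le1+s+s^2/2$. For
$\varphi=\pm twv$ with $t>0$ and $v\in V$, the generating function of $M$ gives
\[
\E\exp\sum_{i=1}^M\bigl(\varphi-\tfrac12\varphi^2\bigr)(Z_i)
=\exp\bigl\{nP(e^{\varphi-\varphi^2/2}-1)\bigr\}
\le\exp\bigl\{nP(\varphi+\tfrac12\varphi^2)\bigr\}.
\]
Consequently $\E\exp\{\pm t\nu(wv)-t^2r^2Q/2\}\le1$, where
$Q=\sum_{i\le M}w(Z_i)^2+nPw^2$ has mean $2nPw^2$. Summing over $v$ and the two
signs and applying Jensen's inequality, we get
$t\,\E\max_v|\nu(wv)|\le\ln(2|V|)+t^2r^2nPw^2$. The best $t$ yields
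\begin{equation}\label{eq:finite}
\E\max_{v\in V}|\nu(wv)|\le2r\sqrt{nPw^2\,\ln(2|V|)} .
\end{equation}

Now put $r_j=2^{-j}\Delta_1$ and $\cF_0=\{0\}$. For $j\ge1$, let $\cF_j$ be a
smallest $r_j$-net of $\cF$. Write $s_j=\E\max_{h\in\cF_j}|\nu(wh)|$, so that
$s_0=0$. Each element of $\cF_j$ is within $2r_j$ of an element of $\cF_{j-1}$.
Applying \eqref{eq:finite} to these $N(r_j,\cF)$ differences gives
\[
s_j-s_{j-1}\le4r_j\sqrt{nPw^2\,\ln(2N(r_j,\cF))}
\le8\sqrt{nPw^2}\int_{r_{j+1}}^{r_j}\sqrt{\ln(2N(r,\cF))}\,dr .
\]
Hence $s_j\le8\sqrt{nPw^2}\,J(\cF)$ for all $j$. As $\nu(wh)$ is linear in $h$,
\[
\E\sup_{h\in\co\cF}|\nu(wh)|=\E\sup_{h\in\cF}|\nu(wh)|\le s_j+2nr_jPw .
\]
Let $j\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Take
\[
\rho(z,t)=U^*(t)-U^*(0)-yt,\qquad
w(z)=1+|y|+\max_{|t|\le\Delta_1}|u^{-1}(t)| .
\]
Both $\rho$ and $-\rho$ satisfy the hypotheses of Lemma \ref{lem:comp}, and
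$Pw^2<\infty$ by (A2). For a class $\cK$, put
\[
\osc(\cK)=\sup_{h\in\cK}(P_n-P)\rho_h+\sup_{h\in\cK}(P-P_n)\rho_h\ \ge0 .
\]
Since $\cE_n(u^{-1}(h))=(P_n-P)\rho_h$, we have $R_n=\E\osc(\co\cH)$.

For every $g\in\cG$, identity \eqref{eq:id} and Lemma \ref{lem:opt} give
\begin{align*}
D_U(\mu,\hmu)&=D_U(\mu,g)+\{\cE_n(g)-\cE_n(\hmu)\}+\{\hL(\hmu)-\hL(g)\}\\
&\le D_U(\mu,g)+\osc(\co\cH)+\frac{\tau^2A}{2(I+\tau)}+\varepsilon .
\end{align*}
Taking the infimum over $g$ and then the expectation proves \eqref{eq:oracle}.

We turn to \eqref{eq:rate}. On the event $\hth\in\Theta_c$, \eqref{eq:dict} and
(A6) show that $\cH$ is contained in the nonrandom class
\[
\cF=\bigl\{T(\theta,B):\theta\in\Theta_c,\ B\in\cB,\
\|B\|_\infty\le\Delta_2,\ \|T(\theta,B)\|_\infty\le\Delta_1\bigr\}.
\]
(If $\cF$ is empty, so is this event, and only the last paragraph of the proof
is needed.) By (A1), (A4) and (A4$'$), $m$ is bounded on $\Dom\times\Theta_c$.
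Together with (A4$'$), the identity
\[
T(\theta,B)-T(\theta',B')
=\{m(\cdot,\theta)-m(\cdot,\theta')\}(1+\gamma B)
+m(\cdot,\theta')^\gamma(B-B')
\]
shows that $T$ is Lipschitz on the pairs defining $\cF$, say with constant
$K>0$ for the metric $\max\{\|\theta-\theta'\|_2,\|B-B'\|_\infty\}$. By
comparison of volumes, $(1+2c/r)^p$ balls of radius $r$ suffice to cover
$\Theta_c$. Cover $\cB$ by balls of the same radius, and choose one defining
pair from each product of two balls that contains one. This gives
\[
N(2Kr,\cF)\le(1+2c/r)^pN(r,\cB).
\]
So $J(\cF)<\infty$ by (A6), and in particular $\co\cF$ is separable. Lemma
\ref{lem:comp} for $\pm\rho$ and Lemma \ref{lem:lin} show that the event
$\hth\in\Theta_c$ contributes to $R_n$ at most
\[
\E\osc(\co\cF)\le2\{24J(\cF)+\Delta_1\}\sqrt{Pw^2/n}.
\]

On the event $\hth\notin\Theta_c$ we still have $|\rho_h|\le\Delta_1w$ for
$h\in\co\cH$, by \eqref{eq:dict}. Hence
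\[
\osc(\co\cH)\le2\Delta_1(P_nw+Pw)\le4\Delta_1Pw+2\Delta_1|(P_n-P)w| ,
\]
and this event contributes at most
$4\Delta_1Pw\cdot\mathbb{P}(\hth\notin\Theta_c)+2\Delta_1\sqrt{Pw^2/n}$.
Adding the two contributions proves \eqref{eq:rate}. \qed

\subsection{Proof of Proposition \ref{prop:ex}}

These examples play no part in the proof of Theorem \ref{thm:main}. In all
three, $X$ and $Y$ are independent and uniform on $[0,1]$ and $[-1,1]$
respectively, so $\mu=0$. We take $U(t)=t^2/2$, $\gamma=0$, $\theta^*=0$ and
$c=1/4$, and let $\cD=\cB$ consist of the constant functions $0$ and $1$. The
models satisfy $|m|\le1$, so \eqref{eq:dict} holds with $\Delta_1=2$ and
$\Delta_2=1$. Write $\widehat m=m(\cdot,\hth)$ and $\overline Y=P_ny$. For
$\xi\in[0,1]$, the quantity $\cE_n(\widehat m+\xi)$ is affine in $\xi$ with
slope $(P_n-P)\widehat m-\overline Y$. Hence
\begin{equation}\label{eq:ex}
R_n=\E\bigl|(P_n-P)\widehat m-\overline Y\bigr|\ge\E\,(P_n-P)\widehat m .
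\end{equation}

(i) Take $m\equiv0$, $\hth\equiv0$, $n=25$ and $\varepsilon=1/4$. The function
$\hL(\xi)=\xi^2/2-\overline Y\xi$ is $2$-Lipschitz on $[0,1]$, and the two
candidates for $\xi_k$ differ by $\pi_k$. So both words are
$\varepsilon$-optimal once $2\pi_k\le\varepsilon$. Choose the word $1$ from
then on. As $\sum_k\pi_k=\infty$, we get $\xi_I\to1$, and the left side of
\eqref{eq:oracle} tends to $1/2$ as $I\to\infty$. On the right side the first
term is $0$ and $C_1(n)=4$, so the limit is
$\E|\overline Y|+\varepsilon\le1/5+1/4<1/2$.

\smallskip
For (ii) and (iii) we use Dirichlet's pigeonhole argument. Given
$x_1,\dots,x_n$, two of the points $(jx_1,\dots,jx_n)$ modulo $1$, with
$0\le j\le6^n$, lie in the same one of $6^n$ cubes of side $1/6$. Hence there
is a least integer $q=q(x_1,\dots,x_n)\in[1,6^n]$ with $\cos(2\pi qx_i)\ge1/2$
for all $i$.

\smallskip
(ii) Take $\Theta=\R$ and $m(x,\theta)=\cos(2\pi\theta x)$, which satisfies
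(A4) and (A4$'$). Let $\hth=q(X_1,\dots,X_n)$ if $X_1\le n^{-1/4}$, and
$\hth=0$ otherwise. Then (A3) holds. The quantity $(P_n-P)\widehat m$ is at
least $1/2$ in the first case and is $0$ in the second. By \eqref{eq:ex},
$R_n\ge n^{-1/4}/2$.

\smallskip
(iii) Let $\beta:\R\to[0,1]$ be smooth, equal to $0$ outside $(0,1)$ and to $1$
on $[1/4,3/4]$. On $\Theta=(-1/3,1/3)$ put $m(x,0)=0$ and
\[
m(x,\theta)=\beta(\lambda(\theta)x)\cos(2\pi x/\theta),\qquad
\lambda(\theta)=\ln\ln(1/|\theta|)\qquad(\theta\ne0).
\]
For each $x$, the function $m(x,\cdot)$ vanishes near $0$, so (A4) holds.
Define $\hth$ by $1/\hth=6^n\,q(6^nX_1,\dots,6^nX_n)$. Then
$36^{-n}\le\hth\le6^{-n}$, so (A3) and (A3$'$) hold, and
$\cos(2\pi X_i/\hth)\ge1/2$ for all $i$.

With $\lambda_n=\ln(n\ln6)$ we have
$\lambda_n\le\lambda(\hth)\le\lambda_n+\ln2$. For large $n$, it follows that
$\beta(\lambda(\hth)x)=1$ on $[1/(4\lambda_n),1/(2\lambda_n)]$, and hence
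$\E\,P_n\widehat m\ge1/(8\lambda_n)$. Integration by parts gives
$|P\widehat m|\le6^{-n}\int|\beta'|$. By \eqref{eq:ex},
$R_n\ge1/(8\lambda_n)-O(6^{-n})$. \qed

\end{document}
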